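\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Dcr}{D_{\rm cr}}
\newcommand{\Dloc}{D_{\rm loc}}
\newcommand{\Dinf}{D_{\rm info}}

\begin{document}
\title{A cube-root law for the value of queue-length information in wait-and-see polling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One server visits $N$ stations with Poisson arrivals in cyclic order, serves them exhaustively, and may wait at an empty station. We ask how much the intensity weighted mean delay can be lowered if the server sees all queue lengths at all times. Fix the total arrival rate and a common message length distribution, and let $D$ be the optimal delay without this information. We prove that the reduction is $O(1+\min\{N,D^{1/3}\})$. An explicit strategy attains this order when $N$ and $D$ are large, in symmetric models whose switchover times are occasionally very long. For deterministic switchover times, on the other hand, the fixed credits of Aurzada, Beck and Scheutzow are optimal among all informed strategies up to an additive constant, uniformly in $N$ and in the switchover times. Both lower bounds on the delay are proved for general asymmetric models.
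\end{abstract}

\section{Introduction and main results}
\subsection{Introduction}
In a polling model several queues, called stations, share a server that loses a switchover time whenever it moves. It can then pay to stay at an empty station for a while. Aurzada, Beck and Scheutzow \cite{abs} computed the mean delay when the server spends a fixed total idle time, the wait-and-see credit, at each station. In their outlook they observe that a server which knows the queues at the other stations might do better, and that it is unclear how such a server should act.

We determine how much better it can do. For the moment, fix the total arrival rate and a message length distribution common to all stations. We show that
\begin{itemize}
\item knowing all queue lengths lowers the optimal delay $D$ by at most a constant times $1+\min\{N,D^{1/3}\}$,
\item for deterministic switchover times no informed strategy improves on the best fixed credits by more than an additive constant, and
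\item for a family of random switchover times the order $\min\{N,D^{1/3}\}$ is attained, once it exceeds a constant.
\end{itemize}

The exponent has a simple heuristic explanation. Let the cycle time be $C$, and divide the stations into $m$ blocks. By advancing or postponing its visit to a block, the server can offset the Poisson fluctuation of that block. This saves a constant number of waiting messages per block and requires a shift of order $\sqrt{mC}$. The server can only shift a visit by redistributing its idle time, of which it has at most $C/m$ per block. Hence $m$ can be of order $C^{1/3}$ at most. The main work is to show that no other use of the information does better.

The model, the results and earlier work are described in Sections~\ref{sec:model}--\ref{sec:related}. Section~\ref{sec:basic} collects identities valid for all strategies. The three results are proved in Sections~\ref{sec:lower}, \ref{sec:det} and~\ref{sec:example}, and Section~\ref{sec:outlook} lists what remains open.

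\subsection{The model}\label{sec:model}
There are $N\ge2$ stations. Messages arrive at station $i$ according to a Poisson process of rate $\lambda_i>0$, and their lengths have mean $b_i>0$ and second moment $b_i^{(2)}<\infty$. Put $\rho_i=\lambda_ib_i$ and assume $\rho_0:=\sum_i\rho_i<1$. The switchover time into station $i$ has mean $r_i$, essential infimum $\underline r_i$ and finite variance $\sigma_i^2$. Arrival processes, lengths and switchover times are all independent. We write
\[
r_0=\sum_i r_i>0,\qquad \sigma^2=\sum_i\sigma_i^2,\qquad r_*=\sum_i(r_i-\underline r_i),
\]
so $r_*$ is the mean of the random part of the switchover times in a cycle. Further,
\[
w_i=\frac{\rho_i}{1-\rho_i},\qquad \beta=\max_i b_i,\qquad \rho'=\rho_0-\max_i\rho_i,\qquad
D_0=\frac{\sum_i\lambda_ib_i^{(2)}}{2(1-\rho_0)}.
\]
Here $D_0$ is the delay in the M/G/1 queue with the same input.

The system starts empty at time $0$. Visits are numbered $n=1,2,\dots$, and station parameters are indexed modulo $N$. Visit $n$ follows a switchover time $R_n$, begins at $a_n=d_{n-1}+R_n$ and ends at $d_n$, where $d_n=0$ for $n\le0$. Cycle $l$ consists of the visits $(l-1)N<n\le lN$ and ends at $\tau_l=d_{lN}$. During a visit the server works (FCFS) whenever the station is non-empty, and it may leave only when the station is empty. A strategy is a possibly randomised rule for when to leave. We denote by $F_n$ the total idle time in visit $n$, and distinguish three classes.
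\begin{itemize}
\item An \emph{informed} strategy may use all past arrival times at all stations, and all completed service and switchover times. It sees neither future arrivals nor the lengths of waiting messages.
\item A \emph{local} strategy is an informed strategy that does not use the arrivals that have occurred at another station since the server last left it. It may remember everything else.
\item A \emph{fixed credit} strategy has $F_n=T_i$ at every visit to station $i$, for constants $T_i\ge0$.
\end{itemize}
We only consider strategies for which $\E d_n^2<\infty$ for all $n$ and the mean cycle time $C=\lim_L\E\tau_L/L$ exists and is finite. Let $W_n$ be the sum of the queueing delays of the messages served in visit $n$. The \emph{delay} of a strategy $\pi$ is
\[
D(\pi)=\limsup_{L\to\infty}\frac{1}{\rho_0\,\E\tau_L}\sum_{n\le LN}b_n\E W_n .
\]
In steady state this is the criterion of \cite{abs}: the mean delays of the stations, weighted by $\rho_i/\rho_0$. The infima of $D(\pi)$ over the three classes are denoted by $\Dinf\le\Dloc\le\Dcr$.

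\subsection{Main results}
Our benchmark is \cite[Theorem 1]{abs}. After rearrangement, it says that the credits $T=(T_1,\dots,T_N)$ give the delay
\begin{equation}\label{eq:credit}
D(T)=D_0+\frac1{2\rho_0C}\Big[\sum_i w_i\big((1-\rho_i)C-T_i\big)^2+\frac{\rho_0\sigma^2}{1-\rho_0}\Big],
\quad C=\frac{r_0+\sum_iT_i}{1-\rho_0}.
\end{equation}
Thus $\Dcr$ is the infimum of an explicit function. Below, $c_0$ is an absolute constant.

\begin{thm}\label{thm:main}
In every polling model as above,
\[
\Dinf\ \ge\ \Dloc-D_0-\Psi(\Dloc),\qquad
\Psi(x):=\min\Big\{\frac{\sum_ib_i}{2\rho_0},\ c_0\Big(\frac{\beta}{\rho_0}\Big)^{2/3}x^{1/3}\Big\}.
\]
\end{thm}

If all $b_i$ are equal and $\lambda=\sum_i\lambda_i$, then $\lambda D(\pi)$ is the mean number of waiting messages. Information lowers it by at most $\lambda D_0+\min\{N/2,\,c_0(\lambda\Dloc)^{1/3}\}$. There is also a version that involves only the system parameters.

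\begin{cor}\label{cor:explicit}
We have $\Dloc\ge\Dcr-D_0-r_*/(1-\rho_0)$, and therefore
\[
\Dinf\ \ge\ \Dcr-2D_0-\frac{r_*}{1-\rho_0}-\Psi(\Dcr).
\]
\end{cor}

For deterministic switchover times the cube-root term disappears.

\begin{thm}\label{thm:det}
If $\sigma=0$, then $\Dinf\ge\Dcr-c_0\,(D_0+\beta/\rho_0)$.
\end{thm}

For random switchover times it does not.

\begin{thm}\label{thm:sharp}
Fix $\lambda$ and a message length distribution with $\rho_0<1$. Let each station have this distribution and arrival rate $\lambda/N$, and assume $4r_0^2\le(1-\rho_0)\sigma^2$.
\begin{itemize}
\item[(a)] There are $c_1,c_2>0$, depending only on $\lambda$ and the length distribution, such that $\Dcr-\Dinf\ge c_1\min\{N,\sigma^{1/3}\}-c_2$ and
\[
c_1\min\{N,\sigma^{1/3}\}-c_2(1+r_*)\ \le\ \Dloc-\Dinf\ \le\ c_2\big(1+\min\{N,\sigma^{1/3}\}\big).
\]
\item[(b)] If $N\to\infty$, $N^3=o(\sigma)$ and $r_*=o(N)$, then $\Dloc-\Dinf\sim N/(2\lambda)$.
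\end{itemize}
\end{thm}

\begin{rem}
Let each switchover take the time $t/N$, prolonged by $x$ with probability $1/(Nx)$. Then $r_*=1$, $r_0=t+1$ and $\sigma^2=x-1/N$. For large $x$ the theorem applies to all $t$ up to a constant multiple of $\sigma$. By Corollary~\ref{cor:explicit} and (\ref{eq:opt}) below, $\Dloc$ is of order $\sigma$. So neither the exponent $1/3$ nor the factor $1/2$ in $\Psi$ can be lowered.
\end{rem}

\subsection{Related work}\label{sec:related}
Fixed credits were introduced by Pek\"oz \cite{pekoz} for symmetric models and analysed in general in \cite{abs}. Timer strategies are studied by Boxma, Schlegel and Yechiali \cite{bsy} and by Aurzada and Schwinn \cite{as}. All these strategies are local. The lower bound in \cite{abs} concerns a subclass of the local strategies. According to \cite[Remark 8]{as}, it is correct for two stations with deterministic switchover times and has to be modified otherwise. We do not use it.

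For informed servers, structural properties of optimal policies are given in \cite{hr,lnt}, and a server that stops when the system is empty is analysed in \cite{borst}. Closest in aim are Bertsimas and Xu \cite{bx}, who give lower bounds for static and dynamic polling policies. Their dynamic bounds are mainly useful for light traffic or short switchover times. Hu, Dong and Perry \cite{hdp} prove optimality to first order, for fixed $N$ and long switchover times. The effect studied here is of second order and requires estimates that are uniform in $N$.

Some ingredients are classical. The saving of half a message per station is the familiar difference between the $N$-policy and the $T$-policy for a single queue \cite{heyman}, and Lemma~\ref{lem:delay} is a form of the vacation decomposition \cite{fc}. The exponent $1/3$ is the one that arises in estimating a function of bounded variation from noisy data \cite{mg}, and the proof of Lemma~\ref{lem:key} borrows the idea of thresholding wavelet coefficients from \cite{dj}. We are not aware of earlier results like the cube-root bound, Theorem~\ref{thm:det} or Theorem~\ref{thm:sharp}.

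\section{Basic relations for informed strategies}\label{sec:basic}
Fix an informed strategy $\pi$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

\paragraph{Noise terms.}
Let $I_n=a_n-d_{n-N}$ be the intervisit time and $Q_n$ the number of messages found at time $a_n$. Put $Y_n=Q_n/\lambda_n-I_n$. Let $\eta_n$ be the work arriving at the station during $(d_{n-N},d_n]$, minus $\rho_n(d_n-d_{n-N})$.

Let $\cR$ be the $\sigma$-field of all switchover times. We use the filtration $(\mathcal F_t)$ generated by $\cR$, the randomisation of $\pi$, and the arrivals up to time $t$ together with their lengths. The $a_n$ and $d_n$ are stopping times, and $Y_n$, $\eta_n$ are increments of compensated (compound) Poisson processes. Increments that belong to different stations or to disjoint intervals are orthogonal. Hence $\E[Y_n|\cR]=\E[\eta_n|\cR]=0$ and, for $k\ne n$,
\begin{equation}\label{eq:noise}
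\E Y_n^2=\frac{\E I_n}{\lambda_n},\quad
\E\eta_n^2=\lambda_nb_n^{(2)}\E(d_n-d_{n-N}),\quad
\E\eta_k\eta_n=\E\eta_kY_n=0.
\end{equation}

\paragraph{Delay per visit.}
Information affects the delay through the correlation of $I_n$ and $Y_n$.

\begin{lem}\label{lem:delay}
$b_n\E W_n=w_n\,\E[\,I_n^2/2+I_nY_n+\eta_n^2/2\,]$.
\end{lem}
\begin{proof}
We drop the index $n$. An arrival that finds $j$ messages raises $\binom j2$ by $j$. So the expected delay accumulated before the server arrives is $\E\binom Q2/\lambda$.

For the rest we may change the order of service and treat the $Q$ messages one after the other, each together with the M/G/1 busy period it starts. Their lengths are independent of $Q$, so the further wait of these $Q$ messages has total mean $\E\binom Q2\,b/(1-\rho)$. What remains is the delay inside ordinary busy periods. By Wald's identity, its mean is the expected number $\lambda\E(d_n-d_{n-N})$ of messages served, times the M/G/1 delay $\lambda b^{(2)}/(2(1-\rho))$. Altogether,
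\[
b\,\E W=w\,\E[Q(Q-1)]/(2\lambda^2)+w\,\E\eta^2/2.
\]
Finally, $\E[Q(Q-1)]/\lambda^2=\E(I+Y)^2-\E I/\lambda=\E I^2+2\E IY$.
\end{proof}

Write $\av Z_L=L^{-1}\sum_{n\le LN}w_n\E Z_n$ and $D_1=\sum_iw_i\lambda_ib_i^{(2)}/(2\rho_0)$. At each station the average of $\E(d_n-d_{n-N})$ tends to $C$, so
\begin{equation}\label{eq:D}
\rho_0C\,(D(\pi)-D_1)=\limsup_{L}\av{I^2/2+IY}_L .
\end{equation}

\paragraph{Linear dynamics.}
The visit length $v_n=d_n-a_n$ equals $F_n+\eta_n+\rho_n(d_n-d_{n-N})$. With the convention that terms of index $\le 0$ vanish,
\begin{equation}\label{eq:lin}
v_n=w_nI_n+\frac{F_n+\eta_n}{1-\rho_n},\qquad I_n=R_n+\sum_{k=n-N+1}^{n-1}(R_k+v_k).
\end{equation}
Thus $I=\cL(R,F+\eta)$ for a linear map $\cL$ whose coefficients are deterministic, non-negative and invariant under a shift by $N$. The entry $\cL(x,z)_n$ involves $z_k$ only for $k<n$. Let $\mathbf 1_k$ be the $k$-th unit sequence.

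\begin{lem}\label{lem:energy}
For every $k\ge1$,
\[
\sum_nw_n\cL(\mathbf 1_k,0)_n^2=\frac{\rho_0}{1-\rho_0},\qquad
\sum_nw_n\cL(0,\mathbf 1_k)_n^2=\frac{\rho_0}{1-\rho_0}-w_k .
\]
\end{lem}
\begin{proof}
In the deterministic system (\ref{eq:lin}) with the given input, let $\alpha_j$ be the time since the server left station $j$. Put $P=\sum_j\rho_j\alpha_j$ and $\Phi=\sum_j\rho_j\alpha_j^2+P^2/(1-\rho_0)$. A visit without input, with load $\rho$ and intervisit time $I$, lasts $v=wI$ and lowers $P$ by $(1-\rho_0)v$. It changes $\Phi$ by
\[
-\rho I^2+2v(P-\rho I)+(\rho_0-\rho)v^2-2Pv+(1-\rho_0)v^2=-wI^2 .
\]
So both series converge, $I_n\to0$, and hence $\Phi\to0$. Each series therefore equals the value of $\Phi$ just after the input. In the first case all $\alpha_j$ are then $1$. In the second, $\alpha_j=1/(1-\rho_k)$ except at the station just left, where it is $0$. This gives the stated values.
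\end{proof}

Put $I^\eta=\cL(0,\eta)$. The $\eta_k$ are orthogonal, and so are the $R_k-r_k$. The variances belonging to any fixed number of final cycles add up to $o(L)$. Hence Lemma~\ref{lem:energy} and (\ref{eq:noise}) give $\E I^\eta_nY_n=0$ and
\begin{equation}\label{eq:var}
\av{(I^\eta)^2}_L\to2\rho_0C(D_0-D_1),\qquad \av{\cL(R-r,0)^2}_L\to\frac{\rho_0\sigma^2}{1-\rho_0}.
\end{equation}

\paragraph{Averages.}
Assume $D(\pi)<\infty$. Since $I^2/2+IY\ge I^2/4-Y^2$, the sequence $\av{I^2}_L$ is bounded. Define
\[
\bar F_n=\E[F_n|\cR],\qquad \bar I=\E[I|\cR]=\cL(R,\bar F),\qquad \delta=I-\bar I .
\]
Choose a subsequence of $L$ along which $\av{\bar I^2}_L$ tends to its upper limit, and thin it so that the finitely many other averages used below converge. We drop the index $L$ for these limits. Let $f_i$ and $\iota_i$ be the limiting averages of $\E F_n$ and $\E I_n$ at station $i$. The average of $\E v_n$ there is $f_i+\rho_iC$, so
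\begin{equation}\label{eq:means}
\iota_i=(1-\rho_i)C-f_i,\qquad (1-\rho_0)C=r_0+\sum_if_i .
\end{equation}
In particular, station $i$ contributes $w_i\iota_i/\lambda_i\le b_iC$ to $\av{Y^2}$. With $H:=\av{\bar I^2}/(2\rho_0C)$, formula (\ref{eq:D}) yields
\begin{equation}\label{eq:split}
\rho_0C\,D(\pi)\ \ge\ \rho_0C\,H+\tfrac12\av{\delta^2}+\av{\delta Y}.
\end{equation}

For fixed credits, $I=\cL(r,T)+\cL(R-r,0)+I^\eta$ is a sum of orthogonal terms, each orthogonal to $Y$. The first term increases from cycle to cycle, so it increases to $\iota_i$. Together with (\ref{eq:D}), (\ref{eq:var}) and (\ref{eq:means}), this confirms (\ref{eq:credit}) for our definition of the delay.

\paragraph{Removing the information.}
The quantity $H$ links the three classes of strategies.

\begin{lem}\label{lem:compare}
We have $\Dloc\le D_0+H$ and $\Dcr\le D_0+H+r_*/(1-\rho_0)$. If $\pi$ is local, then $D(\pi)\ge H$.
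\end{lem}
\begin{proof}
The variable $\bar F_n$ is a function of $R_1,\dots,R_n$. So idling for a total time $\bar F_n$ in visit $n$ is a local strategy. Its departure times are square integrable because $\bar F_n$ and the busy periods are, and by linearity they have the same means as under $\pi$. Its intervisit times are $\bar I+\cL(0,\eta')$, where $\eta'$ is its own noise. By (\ref{eq:D}) and (\ref{eq:var}) its delay is $D_0+H$.

Next, $\bar I=\cL(R-\underline r,0)+\cL(\underline r,\bar F)$. Both terms are non-negative, so $\bar I^2$ is at least the sum of their squares. By (\ref{eq:means}) with zero credits, the first term has average $(1-\rho_i)r_*/(1-\rho_0)$ at station $i$. We apply (\ref{eq:var}) to the first term and Jensen's inequality to the second:
\[
\av{\bar I^2}\ge\frac{\rho_0\sigma^2}{1-\rho_0}+\sum_iw_i\Big(\iota_i-\frac{(1-\rho_i)r_*}{1-\rho_0}\Big)^2
\ge\frac{\rho_0\sigma^2}{1-\rho_0}+\sum_iw_i\iota_i^2-\frac{2\rho_0Cr_*}{1-\rho_0}.
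\]
By (\ref{eq:credit}) and (\ref{eq:means}), this says $H\ge D(f)-D_0-r_*/(1-\rho_0)$.

If $\pi$ is local then, given $\mathcal F_{d_{n-N}}$, the time $I_n$ is independent of the later arrivals at the station of visit $n$. So $\E\delta_nY_n=\E I_nY_n=0$, and (\ref{eq:split}) applies.
\end{proof}

\section{Lower bound}\label{sec:lower}
We have to bound $-\av{\delta Y}$. The point is that within a cycle $I_n=a_n-d_{n-N}$ is a difference of two increasing sequences, and a sequence of bounded variation cannot follow the noise $Y$ closely. For cycle $l$ put
\[
K=\tau_l-\tau_{l-2},\qquad K^*=K+\E[K|\cR].
\]
In this cycle $I_n\le K$, the total variation of $(I_n)$ is at most $K$, and that of $(\delta_n)$ is at most $K^*$.

\begin{lem}\label{lem:key}
Let $\cS$ be a set of visits in cycle $l$ with $\rho_n\le1/2$, and let $\omega=\sum_{n\in\cS}w_n$. Let $U$ and $(J_n)_{n\in\cS}$ be any square integrable random variables such that $(J_n)$ has total variation at most $U$. Then, for all $m,A\in\{1,2,4,\dots\}$,
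\[
-\E\sum_{n\in\cS}w_n\Big(J_nY_n+\frac{J_n^2}8\Big)\ \lesssim\ m\beta\,\E K+A\beta\,\E U+\frac{\omega}{mA}\,\E[U(K+U)] .
\]
\end{lem}
\begin{proof}
\emph{Step 1: a continuous index.} Divide $[0,\omega)$ into consecutive intervals $\Gamma_n$ of lengths $w_n$, $n\in\cS$, and regard $I$ and $J$ as step functions. Give each message counted in $Q_n$ an independent uniform label in $\Gamma_n$ and the mass $w_n/\lambda_n\le\gamma:=2\beta$. For a bounded function $h$ let
\[
X(h)=\sum_{\text{messages}}\text{mass}\cdot h(\text{label})-\int_0^\omega hI .
\]
Then $X(J)=\sum_{\cS}w_nJ_nY_n$, and it suffices to bound the mean of $|X(J)|-\frac18\int J^2$.

\emph{Step 2: a tail estimate.} Let $B$ be an interval and $h$ a deterministic function with $|h|\le1_B$. Counting only up to time $t$ shows that $X(h)$ is the terminal value of a compensated Poisson integral. Its jumps are at most $\gamma$ in size, and its predictable quadratic variation is at most $S:=\gamma|B|K$. In particular $\E X(h)^2\le\E S$. We claim that, for $0<\mu\le1/\gamma$ and $u\ge0$,
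\begin{equation}\label{eq:tail}
\E\big(|X(h)|-u-\mu S\big)_+^2\le2e^{-\mu u}\,\E S .
\end{equation}
Since $e^y-1-y\le y^2$ for $|y|\le1$, the exponential supermartingale gives $\E e^{\pm\mu X(h)-\mu^2S}\le1$. Therefore
\[
\E\big[(\cosh\mu X(h)-1)\,e^{-\mu^2S}\big]\le\E[1-e^{-\mu^2S}]\le\mu^2\E S .
\]
For $y\ge z\ge0$ we have $\sinh(y/2)\ge e^{z/2}\sinh((y-z)/2)$, and so $(y-z)^2\le2e^{-z}(\cosh y-1)$. Taking $y=\mu|X(h)|$ and $z=\mu u+\mu^2S$ proves (\ref{eq:tail}).

\emph{Step 3: Haar expansion.} Let $A=2^p$. For $0\le j\le p$ let $\cP_j$ be the partition of $[0,\omega)$ into $m2^j$ equal intervals, and let $J^{(j)}$ be the function obtained by averaging $J$ over each of them. Let $h_B$ be $1$ on the left half of $B$, $-1$ on the right half, and $0$ elsewhere. Then
\[
J=J^{(0)}+\sum_{j<p}\sum_{B\in\cP_j}\theta_Bh_B+(J-J^{(p)})
\]
is an orthogonal decomposition, so each term can be given its own share of $\frac18\int J^2$. If $o_B$ is the oscillation of $J$ on $B$, then $|\theta_B|\le o_B$, and $\sum_{B\in\cP_j}o_B\le U$ for each $j$.

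By the inequality $xy-|B|y^2/8\le2x^2/|B|$, the term $J^{(0)}$ contributes at most $\sum_{B\in\cP_0}2X(1_B)^2/|B|$. The mean of this is at most $2m\gamma\E K$.

At level $j<p$ take $u=\gamma A2^{-j/4}$ and $\mu=2^{3j/4}/(\gamma A)\le1/\gamma$. Then
\[
\mu u=2^{j/2},\qquad t_j:=u+\mu S=2^{-j/4}\Big(\gamma A+\frac{\omega K}{mA}\Big),
\]
and
\[
|\theta_BX(h_B)|-\tfrac18|B|\theta_B^2\le t_jo_B+2\big(|X(h_B)|-t_j\big)_+^2/|B| .
\]
By (\ref{eq:tail}), the sum over $B\in\cP_j$ has mean at most $\E[t_jU]+4m\gamma\,2^j\exp(-2^{j/2})\,\E K$. The sum over $j$ is of the required order.

Finally let $B\in\cP_p$, so that $|B|=\omega/(mA)$. The total mass in $B$ is $X(1_B)+\int_BI$, whence
\[
|X((J-J^{(p)})1_B)|\le o_B\big(|X(1_B)|+2|B|K\big)\le o_B\big(\gamma A+3|B|K+E_B\big),
\]
where $E_B=(|X(1_B)|-\gamma A-|B|K)_+$. By (\ref{eq:tail}) with $\mu=1/\gamma$ and $u=\gamma A$, we have $\E E_B^2\le2e^{-A}\gamma|B|\E K$. Using $o_BE_B\le|B|o_B^2+E_B^2/|B|$, the sum over $B\in\cP_p$ has mean at most
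\[
\gamma A\,\E U+\frac{\omega}{mA}\E[3UK+U^2]+2mAe^{-A}\gamma\,\E K .\qedhere
\]
\end{proof}

For variables $Z_l$ attached to the cycles, write $\Av[Z]=\lim L^{-1}\sum_{l<L}\E Z_l$ along our subsequence. For example, $\Av[K]=2C$. Long cycles are controlled as follows.

\begin{lem}\label{lem:cycle}
For every $t\ge0$ we have $\rho'\Av[(K^*-16t)_+^2]\lesssim\av{(I-t)_+^2}$.
\end{lem}
\begin{proof}
Let $i\ne j$ be two stations. At every moment the server is away from at least one of them. So cycle $l$ is covered by their four intervisit periods that end in cycles $l$ and $l+1$. Let $Z_i$ be the sum of $(I_n-t)_+^2$ over the two periods of station $i$. Then $(\tau_l-\tau_{l-1}-4t)_+^2\le4(Z_i+Z_j)$. Multiply by $\rho_i\rho_j$ and sum over $i\ne j$. Since $\sum_{i\ne j}\rho_i\rho_j\ge\rho_0\rho'$, we get
\[
\rho'(\tau_l-\tau_{l-1}-4t)_+^2\le8\sum_iw_iZ_i .
\]
This bounds $\rho'\Av[(K-8t)_+^2]$. Jensen's inequality gives the same bound for $\E[K|\cR]$.
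\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\delta^2/2+\delta Y\ge-Y^2/2$ and $\av{Y^2}\le C\sum_ib_i$. With (\ref{eq:split}) and Lemma~\ref{lem:compare}, this gives the bound with the first term of $\Psi$.

For the second term, apply Lemma~\ref{lem:key} in each cycle $l<L$ with $J=\delta$, $U=K^*$ and $A=m$. Let $\cS$ omit only one station of maximal load, so that $\omega\le2\rho'$. For that station and for cycle $L$, use $-\delta Y-\delta^2/8\le2Y^2$. These contribute at most $2\beta C$ and $o(1)$ to the average, respectively. Hence
\begin{equation}\label{eq:star}
-\av{\delta Y}\le\tfrac18\av{\delta^2}+O\big(m\beta C+m^{-2}\rho'\Av[(K^*)^2]\big).
\end{equation}
By Lemma~\ref{lem:cycle} with $t=0$, we have $\rho'\Av[(K^*)^2]\lesssim\av{\bar I^2}+\av{\delta^2}$. So (\ref{eq:split}) gives an absolute constant $c$ such that $D(\pi)\ge(1-c/m^2)H-cm\beta/\rho_0$ whenever $m^2\ge c$. Since $H\ge\Dloc-D_0$,
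\[
\Dloc-D(\pi)\le D_0+c\,\big(m\beta/\rho_0+\Dloc/m^2\big).
\]
This is trivially true for $m^2<c$ as well. If $\Dloc\ge\beta/\rho_0$, choose $m$ within a factor $2$ of $(\rho_0\Dloc/\beta)^{1/3}$. Otherwise $\Dloc\le(\beta/\rho_0)^{2/3}\Dloc^{1/3}$, and there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
For local $\pi$, Lemma~\ref{lem:compare} gives $D(\pi)\ge H\ge\Dcr-D_0-r_*/(1-\rho_0)$. Now use Theorem~\ref{thm:main} and $\Psi(\Dloc)\le\Psi(\Dcr)$.
\end{proof}

\section{The case of deterministic switchover times}\label{sec:det}
Let $\sigma=0$. Call station $i$ \emph{light} if $\rho_i\le\rho'/4$. All but at most four stations are light, and the $w_i$ of the light stations add up to at most $2\rho'$. We show that idling at light stations costs more than the information can recover.

\paragraph{The cost of idling at a light station.}
Differentiating (\ref{eq:credit}) gives
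\[
\rho_0\frac{\partial D}{\partial T_i}=\frac{\sum_j\rho_j(1-\rho_j)-\sum_jw_j(T_j/C)^2}{2(1-\rho_0)}-\rho_i+\frac{w_iT_i}C .
\]
Let $\hat\rho=\max_j\rho_j$. Since $\sum_jT_j/C\le1-\rho_0\le1-\hat\rho$, the second sum is at most $\hat\rho(1-\hat\rho)$. The numerator is thus at least $\rho'(1-\rho_0)$, and for light $i$ the right-hand side is at least $\rho'/4$. Let $g$ be the sum of the $f_i$ over the light stations. Lowering these credits to zero shows that
\begin{equation}\label{eq:light}
D(f)\ge\Dcr+\frac{\rho'g}{4\rho_0}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Put $V=\av{(I-\iota)^2}$. Then $\av{I^2}=\sum_iw_i\iota_i^2+V$ and $\av{\delta^2}\le V$. By (\ref{eq:credit}), (\ref{eq:D}) and (\ref{eq:means}),
\[
\rho_0C\,D(\pi)\ge\rho_0C\,(D(f)-D_0)+V/2+\av{\delta Y}.
\]
In view of (\ref{eq:light}), it is enough to show that
\begin{equation}\label{eq:goal}
-\av{\delta Y}\le V/2+\rho'Cg/4+O(\beta C+\rho_0CD_0).
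\end{equation}
Let $G=(K^*-16C)_+$. Since $\iota_i\le C$, Lemma~\ref{lem:cycle} gives $\rho'\Av[G^2]\lesssim V$. Let $A_0$ be a large absolute constant, to be fixed in the second case.

\emph{First case: $\rho'C\le A_0^2\beta$.} Here $\rho'\Av[(K^*)^2]\lesssim\beta C+V$, and (\ref{eq:goal}) follows from (\ref{eq:star}) with a large absolute constant $m$.

\emph{Second case: $\rho'C>A_0^2\beta$.} Let $J=\cL(0,F-\bar F)=\delta-I^\eta$. Then $\av{\delta Y}=\av{JY}$, and (\ref{eq:var}) gives
\begin{equation}\label{eq:J}
\av{J^2}\le2V+4\rho_0CD_0.
\end{equation}
By (\ref{eq:lin}),
\[
J_{n+1}-J_n=\tilde v_n-\tilde v_{n+1-N},\qquad\text{where}\quad \tilde v_k=w_kJ_k+\frac{F_k-\bar F_k}{1-\rho_k}.
\]
The light stations form at most five runs of consecutive stations. On each run, in cycle $l$, the total variation of $J$ is therefore at most
\[
U=U_1+U_2,\qquad U_1=\sum w_k|J_k|,\qquad U_2=2\sum(F_k+\bar F_k),
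\]
where the sums extend over the visits to light stations in cycles $l-1$ and $l$. We have $\Av[U_2]=8g$, and $\Av[U_1^2]\lesssim\av{J^2}$ by the Cauchy--Schwarz inequality. Moreover, $K$ and $U_2$ are at most $2K^*\lesssim C+G$. Distinguishing $G\le C$ from $G>C$ shows $U_2G\lesssim CU_2+G^2$, and so
\[
U(K+U)\lesssim CU+U_1^2+G^2 .
\]

Apply Lemma~\ref{lem:key} to each run with $m=1$ and $A\le\sqrt{\rho'C/\beta}<2A$. Then $A\beta\le\rho'C/A\le2\sqrt{\beta C}$. The at most four other stations and cycle $L$ are again treated by $-JY-J^2/8\le2Y^2$. We obtain
\[
-\av{JY}\le\tfrac18\av{J^2}+O\Big(\beta C+\sqrt{\beta C\av{J^2}}+\frac{\rho'Cg+\av{J^2}+V}{A}\Big),
\]
with a constant independent of $A_0$. The square root term is at most $\av{J^2}/16+O(\beta C)$. Since $A>A_0/2$, inequality (\ref{eq:J}) now gives (\ref{eq:goal}) if $A_0$ is large enough.
\end{proof}

\section{A strategy that attains the bound}\label{sec:example}
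We work under the assumptions of Theorem~\ref{thm:sharp} and write $\rho=\rho_0/N$, $w=\rho/(1-\rho)$ and $s=\sigma/\sqrt{1-\rho_0}$. Then $r_0\le(1-\rho_0)s/2$.

\paragraph{The best fixed credits.}
For given $C$, equal credits $T$ minimise (\ref{eq:credit}) by convexity. They give the delay $D_0+(\iota^2/(1-\rho)+s^2)/(2C)$ with $\iota=(1-1/N)C+r_0/N$. This is smallest when $(1-1/N)^2C^2=(r_0/N)^2+(1-\rho)s^2$. From now on $C$ and $T$ denote these optimal values. They satisfy
\begin{equation}\label{eq:opt}
s\le C\le3s,\qquad NT\ge\frac{(1-\rho_0)C}2,\qquad \frac s6\le\Dcr\le D_0+4s .
\end{equation}

\paragraph{Measuring the fluctuations.}
Choose $\varepsilon\in(0,1)$ and an integer $q\ge1$ such that $m:=N/q$ satisfies
\begin{equation}\label{eq:feas}
4\le m\le M:=\varepsilon\big((1-\rho_0)^2\lambda C/48^2\big)^{1/3}.
\end{equation}
Form $\lfloor m\rfloor$ disjoint blocks of $q$ consecutive stations within $1,\dots,N$, and put $\nu=mC/\lambda$.

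Consider a block in a cycle $l\ge2$, with visits $n_1,\dots,n_q$. Its \emph{window} is the time interval $(d_{n_q-N},a_{n_1-1}]$, whose length we call $\Lambda$. The window lies in the intervisit period of each station of the block. From the start of the window, follow the martingale
\[
\frac m\lambda\cdot(\text{number of arrivals to the block})-(\text{elapsed time}).
\]
Stop it when the window ends, when the time $C$ has elapsed, or when its absolute value reaches $\sqrt{\nu/\varepsilon}$, whichever happens first. Let $\xi$ be the stopped value and $\Theta$ the elapsed time. Since $m\le\lambda C$, we have $|\xi|\le\Xi:=2\sqrt{\nu/\varepsilon}$. The variables $\xi$ of different blocks or cycles are orthogonal, and $\E[\xi|\cR]=0$. By optional stopping and Doob's inequality, for $1\le k\le q$,
\begin{equation}\label{eq:xi}
\E\xi Y_{n_k}=\E\xi^2=\nu\,\E\Theta/C\le\nu,\qquad \E\Theta\ge\E\min\{\Lambda,C\}-\varepsilon C .
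\end{equation}

\paragraph{The strategy.}
Let $\varphi_k=\min\{k,q+1-k\}/\lceil q/2\rceil$. The average $\kappa$ of $2\varphi_k-\varphi_k^2$ over $1\le k\le q$ is at least $1/2$, and $\kappa=1$ if $q=1$. Put $e_{n_k}=\varphi_k\xi$, and $e_n=0$ for all other $n$. Define $y_n=0$ for $n\le0$ and
\[
y_{n-1}=(1-\varepsilon)y_{n-N}-e_n=-\sum_{j\ge0}(1-\varepsilon)^je_{n-j(N-1)} .
\]
Then $y_n$ is known at time $a_n$. In visit $n$ the server idles for a total time
\[
F_n=T+y_n-y_{n-1}-\rho\,(y_n-y_{n-N}).
\]
We check that this is non-negative. From $|e_n|\le\Xi$ and $|e_{n+1}-e_n|\le4\Xi/q$ we get $|y_n|\le\Xi/\varepsilon$ and $|y_n-y_{n-1}|\le4\Xi/(q\varepsilon)$. Hence, by (\ref{eq:opt}) and (\ref{eq:feas}),
\begin{equation}\label{eq:half}
|F_n-T|\le\frac{6\Xi}{q\varepsilon}\le\frac{(1-\rho_0)C}{4mq}\le\frac T2 .
\end{equation}

\paragraph{Its delay.}
In the recursion $d_n-d_{n-1}=R_n+F_n+\eta_n+\rho(d_n-d_{n-N})$, the input $F-T$ adds exactly $y_n$ to $d_n$. Therefore
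\[
I=\cL(R,T)+I^\eta+\Delta,\qquad \Delta_n=y_{n-1}-y_{n-N}=-e_n-\varepsilon y_{n-N}.
\]
Since $\E[y_n|\cR]=0$, the mean cycle time is still $C$. Comparing (\ref{eq:D}) and (\ref{eq:var}) for this strategy $\pi$ and for the fixed credits gives
\[
\rho_0C\,(D(\pi)-\Dcr)=\limsup_L\av{\Delta^2/2+\Delta Y+I^\eta\Delta}_L .
\]
The terms $e_{n-j(N-1)}$, $j\ge0$, come from different blocks or cycles, because $q\le N-1$. Thus $\E e_ny_{n-N}=0$ and $\E y_n^2\le\nu/\varepsilon$. Also $\E y_{n-N}Y_n=0$, since $y_{n-N}$ is known at time $d_{n-N}$. With (\ref{eq:xi}) we find $\E\Delta_n^2\le2\nu$ and
\[
\E[\Delta_n^2/2+\Delta_nY_n]\le-(\varphi_k-\varphi_k^2/2)\,\E\xi^2+\varepsilon\nu/2\qquad\text{for } n=n_k .
\]
For the other visits the same holds without the first term.

Let $\vartheta$ be the lower limit of the average of $\E\Theta/C$ over all blocks in the cycles $2,\dots,L$. We sum over the visits, use $wq\nu/(\rho_0C)=1/(\lambda(1-\rho))$, and bound $\av{I^\eta\Delta}_L$ by the Cauchy--Schwarz inequality and (\ref{eq:var}). The result is
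\begin{equation}\label{eq:gain}
\Dcr-\Dinf\ \ge\ \frac{\kappa\vartheta\lfloor m\rfloor-\varepsilon m}{2\lambda(1-\rho)}-\sqrt{\frac{8D_0m}\lambda}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) The upper bound follows from Theorem~\ref{thm:main} and (\ref{eq:opt}). For the lower bounds take $\varepsilon=(1-\rho_0)/64$, so that $M$ is of order $\sigma^{1/3}$. If $\min\{N,M\}<8$, they hold by the choice of $c_2$. Otherwise let $q=\lceil N/M\rceil$. Then $m\ge\min\{N,M\}/2$, and (\ref{eq:feas}) holds.

Each window contains $N-q-1\ge N/2$ complete visits. By (\ref{eq:opt}) and (\ref{eq:half}), $\Lambda\ge NT/4\ge8\varepsilon C$, so $\vartheta\ge7\varepsilon$ by (\ref{eq:xi}). Since $\kappa\ge1/2$ and $\lfloor m\rfloor\ge3m/4$, inequality (\ref{eq:gain}) gives
\[
\Dcr-\Dinf\ge\frac{\varepsilon m}{2\lambda}-\sqrt{\frac{8D_0m}\lambda}\ge\frac{\varepsilon m}{4\lambda}-\frac{8D_0}{\varepsilon}.
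\]
The bound for $\Dloc-\Dinf$ now follows from Corollary~\ref{cor:explicit}.

(b) Theorem~\ref{thm:main} gives $\Dloc-\Dinf\le D_0+N/(2\lambda)$. For the converse fix $\varepsilon$ and take $q=1$, so that $m=N$ and $\kappa=1$. Condition (\ref{eq:feas}) holds eventually, as $N^3=o(\sigma)$.

The window of visit $n$ has length $\Lambda=I_n-v_{n-1}-R_n$, so the average of $\E\Lambda$ tends to $\iota-C/N\ge(1-2/N)C$. Since $\cL(\underline r,T)_n\le\cL(r,T)_n\le\iota\le C$, we also have
\[
(\Lambda-C)_+\le\cL(R-\underline r,0)_n+|I^\eta_n|+|\Delta_n| .
\]
In the long run, the mean of the right-hand side averages at most
\[
r_*/(1-\rho_0)+\sqrt{2D_0C}+\sqrt{2\nu}=o(C).
\]
Hence $\vartheta\ge1-\varepsilon-o(1)$ by (\ref{eq:xi}). Now (\ref{eq:gain}), Corollary~\ref{cor:explicit} and $r_*=o(N)$ give $\Dloc-\Dinf\ge(1-2\varepsilon-o(1))N/(2\lambda)$. Let $\varepsilon\to0$.
\end{proof}

\section{Outlook}\label{sec:outlook}
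Theorem~\ref{thm:sharp} gives the leading constant only when $N$ is much smaller than $\sigma^{1/3}$. For bounded $r_*$ and $r_0$, and $N$ much larger than $\sigma^{1/3}$, we do not know whether $(\Dloc-\Dinf)/\sigma^{1/3}$ converges.

If $r_*$ is of the same order as $\sigma$, our strategy still improves on the best fixed credits as in Theorem~\ref{thm:sharp}(a). However, local strategies may then gain by reacting to long switchover times, and we have not shown that Theorem~\ref{thm:main} is attained in that range.

Finally, our lower bounds do not cover a server that sees the lengths of the waiting messages or changes the order of its visits.

\end{document}
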